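\documentclass[journal,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\newcounter{algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Filt}{\mathcal{F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xs}{x^\star}
\newcommand{\gs}{g^\star}
\newcommand{\xbar}{\bar x}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\Data}{\mathcal{A}}
\newcommand{\Win}{\mathcal{W}_T}

\title{Passive Reconstruction of Logistic Training Records from Zeroth-Order Broadcasts: Support Geometry, Recovery Rates, and a Separation from Additive Noise}
\author{Claude}
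\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random directions of zeroth-order estimators have been proposed as a substitute for privacy noise in distributed optimization. We show that, against reconstruction, one random direction per round is qualitatively weaker than additive noise. We study zeroth-order decentralized gradient descent on smooth, strongly convex objectives in fixed dimension, with rotation-invariant directions and step sizes $\eta_t\asymp t^{-\nu}$, where $1/2<\nu\le1$ and the constant is not too small if $\nu=1$. Suppose an agent's gradient at the global minimizer is nonzero. An eavesdropper who sees the exact broadcasts and solves one linear program then recovers the tangential third derivative of that agent's objective. For ridge-regularized logistic regression with generic data and fewer records than dimensions, it recovers every record of the agent. When $2/3<\nu<1$, the error after $T$ rounds is of order $1/\sum_{t<T}\eta_t$. For directional-derivative estimators and at least four records, this rate is optimal for Gaussian directions and within a factor $\log T$ of optimal for ball-uniform directions. In contrast, no attack recovers four or more records consistently, even from the infinite trajectory, if Gaussian noise of any fixed variance is added, or if two Gaussian directional-derivative estimates are averaged.
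\end{abstract}

\section{Introduction}

In decentralized gradient descent, each agent mixes its neighbors' states and then descends along its own gradient \cite{nedic}. When only function values are available, the gradient is replaced by a finite difference along a random direction \cite{nesterov,tang}. In either case the broadcast states carry information about the local objectives. The usual protection is to inject noise \cite{huang,nozari,wangnedic,dpzero}.

A zeroth-order update is already random, which suggests that further noise may be unnecessary. Gupta et al.\ \cite{gupta} showed that this randomness gives no worst-case differential privacy, using an objective that vanishes identically. Positive results hold when adjacent gradients are nonzero and relatively close. Hu et al.\ \cite{hu} proved one for averages of Gaussian directions. Wang and Tang \cite{source} proved one for a single direction drawn from the unit ball. The latter paper also tests a least-squares reconstruction attack. That attack breaks the sphere-uniform estimator after $d$ rounds, but improves only slowly against the ball-uniform estimator. Their offline privacy bound deteriorates with the horizon, so it remains unknown what the best attack can learn from a long run.

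Known attacks do not answer this question. Gradient inversion starts from gradients \cite{zhu,diana}, and the provable tensor-based attack of \cite{wangleelei} evaluates the gradient at specially designed parameters. Attacks on decentralized learning first extract gradients from the gossip messages \cite{elmrini}. Our eavesdropper chooses nothing and sees only randomly rescaled one-dimensional projections of gradients. Moreover, the iterates converge to one point, and the gradient and Hessian at that point do not determine the records.

We show that the third derivative leaks as well, and that it does determine logistic records. The cause is the support of the estimator. If a hypothesized gradient is off by a small angle $\chi$, a single-direction message refutes it outright with probability of order $\chi$. A message with additive Gaussian noise carries information only of order $\chi^2$. The iterates fluctuate at distance $\sqrt{\eta_t}$ from the minimizer, so a wrong third derivative gives $\chi\asymp\eta_t$. The two kinds of message therefore accumulate information like
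\[
 \sum\nolimits_t\eta_t=\infty
 \qquad\text{and}\qquad
 \sum\nolimits_t\eta_t^2<\infty ,
\]
respectively. These are the Robbins--Monro conditions for convergence \cite{robbins}. Our contributions make this count rigorous, for smooth, strongly convex objectives in fixed dimension and polynomially decaying step sizes.

\begin{itemize}
\item We give a linear-programming attack on the finite-difference algorithm. It works for every rotation-invariant direction law with finite moments, including the ball, the sphere and the Gaussian. It recovers the tangential third derivative of any local objective whose gradient at the global minimizer is nonzero (Theorem~\ref{thm:jet}).

\item For ridge-regularized logistic regression with generic data and $n<d$ records, the attack recovers all $n$ records (Theorem~\ref{thm:records}). The error is of order $T^{-(1-\nu)}$ for $2/3<\nu<1$. It is of order $\log\log T/\log T$ for the schedule of \cite{source}, which has $\nu=1$.

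\item We prove converse results for $n\ge4$. Additive Gaussian noise of any fixed variance makes consistent reconstruction impossible (Theorem~\ref{thm:noise}). For directional-derivative estimators, so does averaging two Gaussian directions. For those estimators and $2/3<\nu<1$, our rate is optimal with one Gaussian direction, and optimal up to a factor $\log T$ with one ball-uniform direction (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients are borrowed. That a support boundary speeds up estimation is classical \cite{ibragimov}. Enforcing consistency with every observation is the principle behind consistent reconstruction \cite{goyal} and one-bit compressed sensing \cite{jacques}. The half-space support of the estimator already appears in the privacy bounds of \cite{hu,source}. Lai and Robbins \cite{lai} studied how slowly stochastic approximation reveals a slope under regular noise. The last step of our attack is Jennrich's tensor decomposition \cite{leurgans,anandkumar}. What we add is the analysis of these constraints along the algorithm's own collapsing trajectory, and the resulting separation.

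\paragraph*{Notation}
We write $\norm{\cdot}$ for the Euclidean or operator norm, and $\norm{X}_q=(\E\norm X^q)^{1/q}$. The symbols $c,C$ denote positive constants that do not depend on $t$ or $T$, but may depend on the dimension, the network, the schedules and the instance. The statement $Z_T=O_P(r_T)$ means that for every $\alpha>0$ there is $C$ with $\limsup_T\Prob(Z_T>Cr_T)\le\alpha$.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

Agents $j\in[N]$ minimize $f=\frac1N\sum_jf_j$ over $\R^d$, $d\ge2$. From deterministic initial states they run
\begin{equation}\label{eq:dgd}
 x_j(t+1)=\sum\nolimits_{l}P_{jl}x_l(t)-\eta_tg_j(t),
\end{equation}
where $g_j(t)$ is a gradient estimate.

\begin{assumption}\label{as:net}
The weight matrix $P$ is symmetric and doubly stochastic, and $\sigma\coloneqq\norm{P-\frac1N\mathbf 1\mathbf 1^\top}<1$.
\end{assumption}

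\begin{assumption}\label{as:obj}
Each $f_j$ is $C^4$ and $\mu$-strongly convex. Its derivatives of orders two, three and four are bounded by $L$.
\end{assumption}

The minimizer of $f$ is denoted by $\xs$. As in \cite{source}, the adversary knows $P$ and $\{\eta_t\}$ and observes the broadcast states exactly. It can therefore solve \eqref{eq:dgd} for $g_i(t)$. We fix a target agent $i$ and write
\[
 x_t=x_i(t),\qquad \delta_t=x_t-\xs,\qquad \gs=\nabla f_i(\xs).
\]
The condition $\gs\ne0$ says that this agent's own minimizer differs from the global one.

\subsection{Preliminaries on Zeroth-Order Estimators}

In every round, each agent draws a fresh independent direction $u=\varrho w$ and sets
\begin{equation}\label{eq:est}
 g_j(t)=c_{\mathcal D}\,\frac{f_j(x_j(t)+\beta_tu)-f_j(x_j(t)-\beta_tu)}{2\beta_t}\,u .
\end{equation}
When $\beta_t=0$ the quotient is read as $\inner{u}{\nabla f_j(x_j(t))}$, which gives the \emph{directional-derivative estimator}.

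\begin{assumption}\label{as:alg}
The vector $w$ is uniform on the unit sphere. The radius $\varrho>0$ is independent of $w$ and has finite moments of all orders, and $c_{\mathcal D}=d/\E\varrho^2$. The schedules satisfy
\[
 \eta_t=\eta\,(t+t_0)^{-\nu},\qquad 0\le\beta_t\le\beta\eta_t,
\]
with $\eta,\beta>0$, $t_0\ge1$ and $\nu\in(1/2,1]$. If $\nu=1$, then $\eta\mu\ge1$.
\end{assumption}

The offline algorithm of \cite{source} is the case of ball-uniform $u$, with $\nu=1$ and $\eta\mu=8$.

Let $\Filt_t$ be generated by the randomness of the rounds before $t$. By Taylor's theorem, the quotient in \eqref{eq:est} is within $L\beta_t^2\varrho^3/6$ of the directional derivative. Hence
\begin{equation}\label{eq:decomp}
 g_j(t)=\nabla f_j(x_j(t))+\xi_j(t)+\zeta_j(t),
\end{equation}
where $\xi_j(t)=(c_{\mathcal D}uu^\top-I)\nabla f_j(x_j(t))$ and, for every $q\ge2$,
\begin{equation}\label{eq:noise}
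\begin{gathered}
 \E[\xi_j(t)\mid\Filt_t]=0,\qquad \norm{\zeta_j(t)}_q\le C_q\eta_t^2,\\
 \norm{\xi_j(t)}_q\le C_q\bigl(1+\norm{x_j(t)-\xs}_q\bigr).
\end{gathered}
\end{equation}
Properties \eqref{eq:decomp} and \eqref{eq:noise} persist, with a different $\xi_j$, if several estimates are averaged or independent Gaussian noise is added. The next lemma is proved in Appendix~\ref{app:mom}.

\begin{lemma}\label{lem:mom}
Let Assumptions~\ref{as:net} and~\ref{as:obj} hold, let $\eta_t$ be as in Assumption~\ref{as:alg}, and let the estimates satisfy \eqref{eq:decomp} and \eqref{eq:noise}. Put $\xbar(t)=\frac1N\sum_jx_j(t)$. Then, for all $q\ge2$, $j$ and $t$,
\[
 \norm{\xbar(t)-\xs}_q\le C_q\sqrt{\eta_t},\qquad
 \norm{x_j(t)-\xbar(t)}_q\le C_q\eta_t .
\]
\end{lemma}

\subsection{The Logistic Model}

In our main application the target agent holds a dataset $\Data=(a_1,\ldots,a_n)$ and uses
\begin{equation}\label{eq:logistic}
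 f_i(x)=\sum_{k=1}^n\ell(\inner{a_k}{x})+\frac\mu2\norm x^2,\quad \ell(s)=\ln(1+e^{-s}).
\end{equation}
Each record $a_k\in\R^d$ is a feature vector multiplied by its label. The adversary knows $n$ and $\mu$. We measure reconstruction error by
\[
 \operatorname{dist}(\Data,\Data')=\min_\pi\max_k\norm{a_k-a'_{\pi(k)}},
\]
where $\pi$ ranges over permutations.

\begin{assumption}\label{as:gen}
The vectors $a_1,\ldots,a_n,\xs$ are linearly independent, and $s_k\coloneqq\inner{a_k}{\xs}\ne0$ for every $k$.
\end{assumption}

\begin{remark}
Suppose $n<d$, $N\ge2$, and all agents use objectives of the form \eqref{eq:logistic}. Then Assumption~\ref{as:gen} holds for Lebesgue-almost all data. Indeed, $\xs$ is a real-analytic function of the data. So is the product of $\prod_ks_k$ with the Gram determinant of $a_1,\ldots,a_n,\xs$. This product is nonzero when $a_k$ is the $k$th basis vector and all other agents' records equal the $d$th basis vector.
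\end{remark}

Put $b_k=a_k/(2\cosh(s_k/2))$, $B=[b_1,\ldots,b_n]$ and $\kappa_k=-2\sinh(s_k/2)$. Since $\ell''(s)=1/(4\cosh^2(s/2))$ and $\ell'''(s)=-\ell''(s)\tanh(s/2)$, we have
\begin{equation}\label{eq:jets}
\begin{gathered}
 \gs=\mu\xs+\sum\nolimits_k\ell'(s_k)a_k,\quad \nabla^2f_i(\xs)=\mu I+BB^\top,\\
 D^3f_i(\xs)=\sum\nolimits_k\kappa_kb_k^{\otimes3},\qquad a_k=\sqrt{4+\kappa_k^2}\;b_k .
\end{gathered}
\end{equation}

\section{A Linear-Programming Attack}

\subsection{Design of the Attack}

Let $v_t=g_i(t)/\norm{g_i(t)}$, with $v_t=0$ if $g_i(t)=0$. This is the vector $w$ multiplied by the sign of the finite difference. Consequently
\begin{equation}\label{eq:half}
 \inner{v_t}{\nabla f_i(x_t)}\ge-L\beta_t^2\varrho^2/6 .
\end{equation}
The radial law has almost no effect on this inequality. Randomizing the radius conceals the length of the projection, but it leaves the half-space in place.

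Inequality \eqref{eq:half} constrains only the direction of the gradient. We therefore fix a unit vector $e$ with $\lambda\coloneqq\inner e\gs>0$ and estimate the normalized field
\[
 F(x)=\frac{\nabla f_i(x)}{\inner{e}{\nabla f_i(x)}},
\]
which is $C^3$ near $\xs$. Let $\Pi$ be the orthogonal projector onto $(\gs)^\perp$, the tangent space of the level set of $f_i$ at $\xs$. Our targets are the matrix and the tensor
\[
 \Gamma=\Pi\nabla^2f_i(\xs),\qquad
 \Psi=D^3f_i(\xs)[\Pi\,\cdot,\Pi\,\cdot,\Pi\,\cdot].
\]
We call $\Psi$ the \emph{tangential third derivative}.

\begin{lemma}\label{lem:id}
Let $J=DF(\xs)$ and $K=D^2F(\xs)$. For $y_1,y_2,y_3$ in the range of $\Pi$,
\begin{equation}\label{eq:id}
\begin{aligned}
 \Gamma&=\lambda\Pi J,\\
 \Psi[y_1,y_2,y_3]&=\lambda\bigl(\inner{y_1}{K[y_2,y_3]}+\inner{y_2}{Je}\inner{y_1}{Jy_3}\\
 &\qquad\quad+\inner{y_3}{Je}\inner{y_1}{Jy_2}\bigr).
\end{aligned}
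\end{equation}
\end{lemma}

\begin{proof}
Write $\nabla f_i=\phi F$ with $\phi=\inner e{\nabla f_i}$. Differentiate once and twice at $\xs$, and apply $\Pi$. The terms containing $F(\xs)=\gs/\lambda$ vanish. This gives the first identity, and it gives the second with $D\phi(\xs)[y]$ in place of $\lambda\inner y{Je}$. For $y=\Pi y$, symmetry of the Hessian yields $D\phi(\xs)[y]=\inner y{\Gamma e}=\lambda\inner y{Je}$.
\end{proof}

\subsection{The Algorithm}

The attack uses the window $\Win=\{T_0,\ldots,T-1\}$, where $T_0=\lceil T/2\rceil$ if $\nu<1$ and $T_0=\lceil\sqrt T\rceil$ if $\nu=1$. It has one parameter $\gamma\in(0,1/2)$.

\medskip
\refstepcounter{algorithm}\label{alg:attack}
\noindent\textbf{Algorithm \thealgorithm.} Half-space attack
\par\smallskip\hrule\smallskip
\begin{enumerate}[leftmargin=1.6em]
\item Set $\hat x=x_T$, and let $\hat g$ be the average of $g_i(t)$ over $\Win$. Let $e$ be a signed coordinate vector that maximizes $\inner e{\hat g}$.
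\item Find a polynomial map $p:\R^d\to\R^d$ of degree at most two such that $\inner e{p}\equiv1$ and
\begin{equation}\label{eq:lp}
 \inner{v_t}{p(x_t)}\ge-\eta_t^{3/2-\gamma}\qquad\text{for all }t\in\Win .
\end{equation}
\item Compute $\hat\Gamma$ and $\hat\Psi$ from \eqref{eq:id}, using $\inner e{\hat g}$ for $\lambda$, the projector onto $\hat g^\perp$ for $\Pi$, $Dp(\hat x)$ for $J$, and $D^2p$ for $K$.
\end{enumerate}
\smallskip\hrule\medskip

Step 2 is a linear feasibility problem with $O(d^3)$ unknowns. If it is infeasible or $\hat g=0$, the output is arbitrary. The attack does not need to know the radial law.

\section{Reconstruction Guarantees}

Let $S_T=\sum_{t<T}\eta_t$. Let $\Lambda_T=1$ if $\nu<1$, and $\Lambda_T=\log\log T$ if $\nu=1$. Our rate is
\[
 r_T=\frac{\Lambda_T}{S_T}+\eta_{T_0}^{1/2-\gamma}.
\]
It tends to zero for every $\nu\in(1/2,1]$. If $\nu=1$, then $r_T\asymp\log\log T/\log T$. If $2/3<\nu<1$ and $\gamma\le(3\nu-2)/(2\nu)$, then $r_T\asymp1/S_T\asymp T^{-(1-\nu)}$.

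\subsection{Recovery of Derivatives}

The design points $x_t$ depend on the earlier messages and collapse to $\xs$. We first show that they still explore enough to reveal a quadratic. For a vector polynomial $Q(\delta)=Q_0+Q_1\delta+Q_2[\delta,\delta]$ with $Q_2$ symmetric, define
\[
 |Q|_t=\norm{Q_0}+\sqrt{\eta_t}\,\norm{Q_1}+\eta_t\norm{Q_2}.
\]
Given constants $R\ge1$ and $c_1>0$, we call round $t$ \emph{informative for $Q$} if
\begin{equation}\label{eq:informative}
 \norm{\delta_t}\le R\sqrt{\eta_t}\qquad\text{and}\qquad\norm{Q(\delta_t)}\ge c_1|Q|_t .
\end{equation}
This event belongs to $\Filt_t$. Let $I_T(Q)$ be the sum of $\eta_t$ over the informative rounds in $\Win$.

\begin{lemma}\label{lem:excite}
Let Assumptions~\ref{as:net}--\ref{as:alg} hold, and let $\gs\ne0$. For every $\alpha>0$ there are constants $R,c_1,c_2$ and events $E_T$ with $\liminf_T\Prob(E_T)\ge1-\alpha$ such that, for all large $T$ and every deterministic $Q\ne0$,
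\[
 \Prob\bigl(E_T\cap\{I_T(Q)<c_2S_T\}\bigr)\le e^{-c_2S_T}.
\]
\end{lemma}

\begin{theorem}\label{thm:jet}
Let Assumptions~\ref{as:net}--\ref{as:alg} hold, and let $\gs\ne0$. Then \eqref{eq:lp} is feasible with probability tending to one. Whichever feasible point is chosen,
\[
 \norm{\hat x-\xs}+\norm{\hat g-\gs}+\norm{\hat\Gamma-\Gamma}+\norm{\hat\Psi-\Psi}=O_P(r_T).
\]
\end{theorem}

Lemma~\ref{lem:excite} is proved in Appendix~\ref{app:excite}, and Theorem~\ref{thm:jet} in Appendix~\ref{app:jet}. The bounds depend on the instance only through $\mu$, $L$, upper bounds on $\norm{x_j(0)-\xs}$ and $\norm{\nabla f_j(\xs)}$, and a lower bound on $\norm{\gs}$.

\subsection{Recovery of Records}

\begin{theorem}\label{thm:records}
Let Assumptions~\ref{as:net}--\ref{as:gen} hold, with $f_i$ given by \eqref{eq:logistic}. From the output of Algorithm~\ref{alg:attack}, two eigendecompositions and one least-squares problem produce a dataset $\hat\Data_T$ with
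\[
 \operatorname{dist}(\hat\Data_T,\Data)=O_P(r_T).
\]
The bound is uniform when $\Data$ ranges over a compact set on which Assumption~\ref{as:gen} holds.
\end{theorem}

\begin{proof}
By \eqref{eq:jets} and Assumption~\ref{as:gen}, the vectors $b_1,\ldots,b_n,\gs$ are linearly independent. Hence $\gs\ne0$, and the vectors $\Pi b_k$ are linearly independent. Also $\kappa_k\ne0$ for every $k$.

We first recover $\Data$ from the exact values of $(\xs,\gs,\Gamma,\Psi)$. Set
\[
 Y=\Gamma-\mu\Pi=\Pi BB^\top,\qquad M=Y\Pi=(\Pi B)(\Pi B)^\top .
\]
The matrix $M$ has rank $n$. The vectors $m_k=M^+\Pi b_k$ satisfy $\inner{m_k}{\Pi b_l}=\mathbf 1\{k=l\}$ and $m_k^\top Mm_k=1$.

Draw an independent $z\sim\mathcal N(0,I_d)$. Then
\[
 M^+\Psi[z,\cdot,\cdot]=\sum\nolimits_k\kappa_k\inner{\Pi b_k}{z}\,m_k(\Pi b_k)^\top .
\]
This matrix has rank at most $n$, and $m_k$ is an eigenvector with eigenvalue $\kappa_k\inner{\Pi b_k}z$. Almost surely these $n$ eigenvalues are distinct and nonzero. Its eigenvectors, normalized by $m^\top Mm=1$, therefore give the $m_k$ up to order and sign. Next,
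\[
 Y^\top m_k=b_k,\qquad \Psi[m_k,m_k,m_k]=\kappa_k,
\]
so \eqref{eq:jets} gives $a_k$ up to sign. Finally, expand $\gs-\mu\xs$ in the recovered vectors. The coefficient of the true $a_k$ is $\ell'(s_k)<0$, which fixes every sign.

Now apply the same procedure to the estimates. Replace the estimate of $M$ by the best rank-$n$ approximation of its symmetric part, use the $n$ eigenvalues of largest modulus, and compute the last expansion by least squares. Rank-$n$ truncation followed by pseudo-inversion is smooth near $M$. Simple eigenvalues and their eigenvectors depend smoothly on the matrix. With probability at least $1-\alpha$, the norm of $z$ is bounded and the eigenvalues are separated from each other and from zero by a constant. On this event the procedure is Lipschitz near the exact values, with constants that are uniform on compact sets of datasets. Theorem~\ref{thm:jet} completes the proof.
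\end{proof}

\section{Limits of Reconstruction}

\subsection{Datasets With the Same Gradient and Hessian}

Define $\omega_1,\omega_2\in\R^n$ by $\omega_1=B^\top\xs$ and $(\omega_2)_k=2\cosh(s_k/2)\ell'(s_k)$. Let $\mathcal G$ be the group of orthogonal $n\times n$ matrices that fix both vectors. It contains a copy of $O(n-2)$. For $O\in\mathcal G$, let $\Data^O$ be the dataset whose $k$th record $a_k^O$ is $2\cosh(s_k/2)$ times the $k$th column of $BO$.

\begin{lemma}\label{lem:orbit}
Under Assumption~\ref{as:gen}, all datasets $\Data^O$ give the same gradient and Hessian of $f_i$ at $\xs$. They all satisfy Assumption~\ref{as:gen}, with the same global minimizer. If $n\ge4$, there is a smooth curve $\theta\mapsto\Data^\theta$ among them with $\Data^0=\Data$ and $\operatorname{dist}(\Data^\theta,\Data)\ge c|\theta|$ for small $\theta$.
\end{lemma}

\begin{proof}
Since $(BO)^\top\xs=\omega_1$, we have $\inner{a_k^O}{\xs}=s_k$. The gradient is therefore $\mu\xs+BO\omega_2=\gs$, and the Hessian is $\mu I+BOO^\top B^\top$. The span of the records does not change.

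If $n\ge4$, choose a skew-symmetric $\Omega\ne0$ with $\Omega\omega_1=\Omega\omega_2=0$, and take $O=\exp(\theta\Omega)$. The distance bound holds because $B\Omega\ne0$ and the records are distinct.
\end{proof}

\subsection{Additive Noise}

The next result is the benchmark for Theorem~\ref{thm:records}. It is a direct relative-entropy computation. The idea of comparing objectives that behave alike near the optimum comes from \cite{wangnedic}.

\begin{theorem}\label{thm:noise}
Let Assumptions~\ref{as:net}--\ref{as:alg} hold. Suppose every agent adds independent $\mathcal N(0,\varsigma^2I)$ noise, $\varsigma>0$, to the estimate \eqref{eq:est} or to its exact gradient. Let $f_i'$ satisfy Assumption~\ref{as:obj} and have the same gradient and Hessian as $f_i$ at $\xs$. Then the laws of the infinite trajectory under $f_i$ and $f_i'$ are mutually absolutely continuous.

In particular, under Assumption~\ref{as:gen} with $n\ge4$, no estimator is consistent at two of the datasets $\Data^O$ that are at positive distance from each other, and there is a continuum of such datasets.
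\end{theorem}

\begin{proof}
Taylor's theorem gives $\norm{\nabla f_i(x)-\nabla f'_i(x)}\le L\norm{x-\xs}^2$. Condition on the history and on the direction. The two laws of $g_i(t)$ are then Gaussian, with means that differ by at most $C(1+\varrho^2)(\norm{\delta_t}+\beta_t\varrho)^2$. The other agents' conditional laws agree.

By convexity and the chain rule, the relative entropy of the two trajectory laws is at most
\[
 C\sum\nolimits_t\bigl(\E\norm{\delta_t}^4+\beta_t^4\bigr)\le C\sum\nolimits_t\eta_t^2<\infty,
\]
where we used Lemma~\ref{lem:mom}. The same bound holds with the instances exchanged, so the laws are equivalent. Equivalent laws have the same limits in probability, and Lemma~\ref{lem:orbit} gives the last claim.
\end{proof}

\subsection{One Direction and Two Directions}

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:net}--\ref{as:gen} hold, with $n\ge4$, $\beta_t\equiv0$ and $\nabla f_i(x_i(0))\ne0$. Define $\theta_T$ according to the estimator used in each round:
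\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item for one Gaussian direction, $\theta_T=1/S_T$;
\item for one ball-uniform direction, $\theta_T=1/(S_T\log T)$;
\item for the average over two independent Gaussian directions, $\theta_T=1$.
\end{enumerate}
There are $c,c'>0$ with the following property. For all large $T$, every estimator based on the first $T$ rounds has error at least $c'\theta_T$, with probability at least $1/4$, under one of the datasets $\Data$ and $\Data^{c\theta_T}$. In case \textup{(iii)} this also holds for the infinite trajectory.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $2/3<\nu<1$, case (i) matches Theorem~\ref{thm:records} up to a constant, and case (ii) matches it up to a factor $\log T$. For $\nu=1$ each gap is larger by a factor $\log\log T$. We do not determine the optimal rate for $\nu\le2/3$.

\begin{remark}
Theorems~\ref{thm:noise} and~\ref{thm:lower}(iii) exclude consistent recovery of individual records. They are not differential privacy guarantees, and they do not protect the gradient or Hessian at $\xs$. Likewise, Theorem~\ref{thm:records} does not contradict the offline guarantee of \cite{source}, whose parameters grow with $T$.
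\end{remark}

\section{Conclusion}

For the objectives and schedules studied here, a zeroth-order message built from one direction exposes a third derivative that additive Gaussian noise keeps unidentifiable. In logistic regression with generic data and fewer records than dimensions, this exposes the records. Changing the radial law, for instance from the sphere to the ball, does not prevent it. For directional-derivative estimators and at least four records, averaging two Gaussian directions does.

Three questions remain. Our rates are asymptotic in $T$ and assume exact messages, so their dependence on the dimension and on numerical precision is open. The lower bounds of Theorem~\ref{thm:lower} are proved only for $\beta_t=0$. Finally, Theorem~\ref{thm:jet} applies for any number of records, but our decomposition of $\Psi$ requires $n<d$.

\appendices

\section{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

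We use the following inequality, which is \cite[Prop.~4.3]{hnwtw} applied to column vectors. If $q\ge2$ and $\E[Z\mid X]=0$, then
\begin{equation}\label{eq:smoothness}
 \norm{X+Z}_q^2\le\norm X_q^2+(q-1)\norm Z_q^2 .
\end{equation}

Let $U_t=\norm{\xbar(t)-\xs}_q$, and let $V_t$ be the $L^q$ norm of the stacked vector $(x_j(t)-\xbar(t))_j$. By \eqref{eq:noise}, both are finite for every $t$, and $\norm{g_j(t)}_q\le C(1+U_t+V_t)$. Assumption~\ref{as:net} gives
\begin{equation}\label{eq:cons}
 V_{t+1}\le\sigma V_t+C\eta_t(1+U_t+V_t).
\end{equation}
When $\eta_t\le1/L$, the map $x\mapsto x-\eta_t\nabla f(x)$ fixes $\xs$ and is $(1-\mu\eta_t)$-Lipschitz. Averaging \eqref{eq:dgd} and applying \eqref{eq:smoothness}, we get
\[
\begin{aligned}
 U_{t+1}\le{}&\bigl[(1-\mu\eta_t)^2U_t^2+C\eta_t^2(1+U_t+V_t)^2\bigr]^{1/2}\\
 &+C\eta_t(V_t+\eta_t^2).
\end{aligned}
\]
Square both recursions and apply Young's inequality. For large $t$ and some $\sigma'<1$, this gives
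\[
\begin{aligned}
 U_{t+1}^2&\le(1-\tfrac32\mu\eta_t)U_t^2+C\eta_tV_t^2+C\eta_t^2,\\
 V_{t+1}^2&\le\sigma'V_t^2+C\eta_t^2(1+U_t^2).
\end{aligned}
\]
Thus $W_t=U_t^2+V_t^2$ satisfies $W_{t+1}\le(1-\frac54\mu\eta_t)W_t+C\eta_t^2$ for large $t$.

Assumption~\ref{as:alg} gives $\eta_{t+1}\ge(1-\mu\eta_t)\eta_t$ for large $t$, so $W_t\le C\eta_t$ by induction. Then \eqref{eq:cons} becomes $V_{t+1}\le\sigma V_t+C\eta_t$. Since $\eta_{t+1}/\eta_t\to1$, it follows that $V_t\le C\eta_t$.

\section{Proof of Lemma~\ref{lem:excite}}\label{app:excite}

Split $\Win$ into consecutive blocks, where the block that starts at $s$ has length $\lceil1/\eta_s\rceil$. Discard an incomplete last block. Within a block $\eta_t\asymp\eta_s$, and the step sizes sum to a number in $[c,2]$. Since $\sum_{t\in\Win}\eta_t\asymp S_T$, the number of blocks is $k_T\asymp S_T$.

\smallskip\noindent\textbf{Step I: Linearization.}
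Let $u_j(t)$ be the direction of agent $j$ in round $t$, and put
\[
 \xi^\star(t)=\frac1N\sum\nolimits_j\bigl(c_{\mathcal D}u_j(t)u_j(t)^\top-I\bigr)\nabla f_j(\xs).
\]
These vectors are i.i.d.\ and centered, with moments of all orders. For any $g$, the covariance of $c_{\mathcal D}uu^\top g$ is
\[
 \frac{c_{\mathcal D}^2\E\varrho^4}{d(d+2)}\bigl(\norm g^2I+2gg^\top\bigr)-gg^\top .
\]
Since $c_{\mathcal D}^2\E\varrho^4\ge d^2$ and $d\ge2$, this matrix is at least $\frac12\norm g^2I$. The agents are independent and $\gs\ne0$, so $\xi^\star(t)$ has a positive definite covariance.

Let $\bar H=\nabla^2f(\xs)$. By \eqref{eq:decomp} and Lemma~\ref{lem:mom},
\[
\begin{aligned}
 \xbar(t+1)-\xs={}&(I-\eta_t\bar H)(\xbar(t)-\xs)-\eta_t\xi^\star(t)\\
 &+\eta_t(\epsilon_t+\epsilon'_t).
\end{aligned}
\]
Here $\norm{\epsilon_t}_q\le C_q\eta_t$, and $\epsilon'_t$ is a martingale difference with $\norm{\epsilon'_t}_q\le C_q\sqrt{\eta_t}$.

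Write $\Phi_{t,s}=\prod_{\tau=s}^{t-1}(I-\eta_\tau\bar H)$. For large $T$, its singular values lie in $[c,1]$ whenever $s\le t$ belong to one block. For $t$ in the block that starts at $s$, unrolling the recursion gives
\begin{equation}\label{eq:lin}
 \delta_t/\sqrt{\eta_s}=z_t+G_t+\mathrm{err}_t ,
\end{equation}
where
\[
\begin{aligned}
 z_t&=\eta_s^{-1/2}\Phi_{t,s}(\xbar(s)-\xs),\\
 G_t&=-\eta_s^{-1/2}\sum\nolimits_{\tau=s}^{t-1}\eta_\tau\Phi_{t,\tau+1}\xi^\star(\tau).
\end{aligned}
\]
The remainder satisfies $\norm{\mathrm{err}_t}_q\le C_q\sqrt{\eta_s}$. To see this, bound the terms $\epsilon_\tau$ by the triangle inequality, the terms $\epsilon'_\tau$ by \eqref{eq:smoothness}, and $x_t-\xbar(t)$ by Lemma~\ref{lem:mom}.

Call the block \emph{central} if $\norm{\xbar(s)-\xs}\le R_0\sqrt{\eta_s}$. Let $E_T$ be the event that at least half of the blocks are central and that $\norm{\mathrm{err}_t}\le\eta_s^{1/4}$ throughout every block. By Markov's inequality, the first condition fails with probability at most $C/R_0^2$. By a union bound with $q$ large, the second fails with probability $o(1)$. Fix $R_0$ so that $C/R_0^2\le\alpha$.

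\smallskip\noindent\textbf{Step II: Anti-concentration.}
The vector $G_t$ is independent of $\Filt_s$. For $t$ in the second half of the block, its covariance lies between $cI$ and $CI$. Choose $R_1$ so that $\Prob(\norm{G_t}\le R_1)\ge3/4$.

We claim that there is $c_0>0$ such that, for all large $s$ and all such $t$,
\begin{equation}\label{eq:smallball}
 \Prob\bigl(\norm{\tilde Q(z+G_t)}>c_0,\ \norm{G_t}\le R_1\bigr)\ge1/2
\end{equation}
whenever $\norm z\le R_0$ and the three coefficient norms of the quadratic $\tilde Q$ sum to one.

Suppose not. Then there is a sequence with $s\to\infty$ along which $\norm{\tilde Q(z+G_t)}\le o(1)$ with probability at least $1/4$. Pass to a subsequence along which $z$, $\tilde Q$ and the covariance of $G_t$ converge. The summands of $G_t$ are independent, and their fourth moments sum to $O(\eta_s)$. By Lyapunov's central limit theorem, $G_t$ converges in law to a nondegenerate Gaussian vector. A nonzero polynomial of that vector would then vanish with probability at least $1/4$, which is impossible. The same argument allows the instance to vary along the sequence, within the bounds listed after Theorem~\ref{thm:jet}.

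\smallskip\noindent\textbf{Step III: Counting blocks.}
Fix $Q\ne0$. In the block that starts at $s$, put $\tilde Q(y)=Q(\sqrt{\eta_s}\,y)/|Q|_s$. Call a central block \emph{successful} if the event in \eqref{eq:smallball}, with $z=z_t$, occurs for at least a quarter of the rounds in its second half.

Given $\Filt_s$, the fraction of such rounds has mean at least $1/2$. A central block is therefore successful with conditional probability at least $1/3$. By Azuma's inequality, the probability of having at least $k_T/2$ central blocks but fewer than $k_T/12$ successful ones is at most $e^{-ck_T}$.

The polynomials $\tilde Q$ are uniformly Lipschitz on bounded sets, and $|Q|_t\le|Q|_s$. So, on $E_T$ and for large $T$, \eqref{eq:lin} shows that the rounds counted in a successful block satisfy \eqref{eq:informative}, with $c_1=c_0/2$ and a constant $R$. Each successful block contributes at least a constant to $I_T(Q)$. This proves the lemma.

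\section{Proof of Theorem~\ref{thm:jet}}\label{app:jet}

\noindent\textbf{Step I: Feasibility.}
Lemma~\ref{lem:mom} and \eqref{eq:decomp} give
\[
 \norm{\hat x-\xs}_2+\norm{\hat g-\gs}_2\le C\bigl(\sqrt{\eta_{T_0}}+T^{-1/2}\bigr)\le Cr_T .
\]
With probability tending to one, the chosen $e$ therefore satisfies $\inner e\gs\ge\norm\gs/(2\sqrt d)$. There are at most $2d$ such vectors. By a union bound we may treat $e$ as fixed.

Let $p^\star$ be the second-order Taylor polynomial of $F$ at $\xs$. Then $\inner e{p^\star}\equiv1$, and near $\xs$,
\begin{equation}\label{eq:taylor}
 \norm{F(x)-p^\star(x)}\le C\norm{x-\xs}^3 .
\end{equation}
Use Lemma~\ref{lem:mom} with $q$ large, together with a union bound. With probability tending to one, every round $t\ge T_0$ has $\norm{\delta_t}\le\eta_t^{1/2-\gamma/6}$ and $\varrho^2\le\eta_t^{-1/2}$. On this event, \eqref{eq:half} and \eqref{eq:taylor} give $\inner{v_t}{p^\star(x_t)}\ge-C\eta_t^{3/2-\gamma/2}$. Hence $p^\star$ is feasible for large $T$.

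Fix $\alpha>0$ and take $R,c_1,c_2,E_T$ from Lemma~\ref{lem:excite}. Put $r=C_0r_T$, where $C_0\ge1$ is chosen below. Let $\mathcal Q$ be the set of $e^\perp$-valued quadratics with $|Q|_{T_0}=r\eta_{T_0}$. For $Q\in\mathcal Q$ and $t\in\Win$,
\begin{equation}\label{eq:sandwich}
 r\eta_t\le|Q|_t\le r\eta_{T_0}.
\end{equation}
We will show that, with high probability, no polynomial $p^\star+Q(\cdot-\xs)$ with $Q\in\mathcal Q$ is feasible.

\smallskip\noindent\textbf{Step II: One informative round.}
Fix $Q'\in\mathcal Q$ and a round $t$ that is informative for $Q'$. Put $y=Q'(\delta_t)$ and $F_t=F(x_t)$. For large $T$ we have $1\le\norm{F_t}\le C$ and
\[
 c_1r\eta_t\le\norm y\le R^2r\eta_{T_0}=o(1).
\]
Because $\inner ey=0$ and $\inner e{F_t}=1$, the distance from $y$ to the line $\R F_t$ is at least $\norm y/(1+\norm{F_t})$. We write this lower bound as $16c_3\norm y$, after decreasing it so that $c_3>0$ is a constant.

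Let $\varrho_0$ be a median of $\varrho$. Consider the event
\begin{equation}\label{eq:refute}
\begin{gathered}
 c_3\norm y\le\inner w{F_t}\le2c_3\norm y,\\
 \inner wy\le-4c_3\norm y,\qquad\varrho\le\varrho_0,
\end{gathered}
\end{equation}
which we call a \emph{refutation} of $Q'$.

To bound its probability, write $w=w_1F_t/\norm{F_t}+\sqrt{1-w_1^2}\,w'$. Here $w'$ is uniform on the unit sphere of $F_t^\perp$ and independent of $w_1$. The density of $w_1$ is bounded below near zero, so the first condition in \eqref{eq:refute} has probability at least $c\norm y$. With probability bounded below, $\inner{w'}y\le-8c_3\norm y$. Since $w_1=o(1)$, this implies the second condition. Thus a refutation has conditional probability at least $c_4r\eta_t$ given $\Filt_t$.

On a refutation, $\inner w{\nabla f_i(x_t)}\ge cr\eta_t$. For large $T$ this exceeds $L\beta_t^2\varrho_0^2/6$, so the finite difference is positive and $v_t=w$. Hence
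\begin{equation}\label{eq:margin}
 \inner{v_t}{F_t+Q'(\delta_t)}\le-2c_3\norm y\le-2c_1c_3|Q'|_t .
\end{equation}

Take the product, over the informative rounds, of $e^{c_4r\eta_t}$ times the indicator of no refutation. This product is a supermartingale, because $(1-x)e^x\le1$. Therefore
\begin{equation}\label{eq:survive}
 \Prob\bigl(\text{$Q'$ is not refuted},\ I_T(Q')\ge c_2S_T\bigr)\le e^{-c_2c_4rS_T}.
\end{equation}

\smallskip\noindent\textbf{Step III: A net that works at all scales.}
Put $\epsilon_0=c_1c_3/(7R^2)$ and $\vartheta=\eta_T/\eta_{T_0}$. For $Q\in\mathcal Q$ and $k=0,1,2$, the normalized coefficient $Q_k/(r\eta_{T_0}^{1-k/2})$ lies in a unit ball of fixed dimension.

Partition each of these three balls into a central ball of radius $\epsilon_0\vartheta$ and $O(\log(2/\vartheta))$ dyadic shells. Cut each shell into $O(1)$ cells whose diameter is at most $\epsilon_0$ times the inner radius of the shell. From every product of three pieces that meets $\mathcal Q$, choose one element of $\mathcal Q$. The resulting set $\mathcal N$ has at most $C\log^3(2/\vartheta)$ elements, so $\log|\mathcal N|\le C\Lambda_T$.

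Let $Q\in\mathcal Q$ have representative $Q'\in\mathcal N$. By \eqref{eq:sandwich}, for every $t\in\Win$,
\[
 |Q-Q'|_t\le\epsilon_0|Q'|_t+6\epsilon_0r\eta_T\le7\epsilon_0|Q'|_t .
\]
If round $t$ refutes $Q'$, then \eqref{eq:taylor} and \eqref{eq:margin} give
\[
\begin{aligned}
 &\inner{v_t}{p^\star(x_t)+Q(\delta_t)}\\
 &\quad\le-2c_1c_3|Q'|_t+R^2|Q-Q'|_t+C\eta_t^{3/2}\\
 &\quad\le-c_1c_3r\eta_t+C\eta_t^{3/2}.
\end{aligned}
\]
Since $r\ge C_0\eta_t^{1/2-\gamma}$, this is less than $-\eta_t^{3/2-\gamma}$ when $C_0$ is large. So a refutation of $Q'$ makes every $Q$ that it represents infeasible.

By Lemma~\ref{lem:excite} and \eqref{eq:survive}, the probability that $E_T$ occurs and some element of $\mathcal N$ is not refuted is at most
\[
 |\mathcal N|\bigl(e^{-c_2S_T}+e^{-c_2c_4C_0\Lambda_T}\bigr).
\]
The first term tends to zero. The second is at most $\alpha$ when $C_0$ is large.

\smallskip\noindent\textbf{Step IV: Conclusion.}
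Outside an event of probability $O(\alpha)+o(1)$, the feasible set contains $p^\star$ and no point $p^\star+Q(\cdot-\xs)$ with $Q\in\mathcal Q$. The feasible set is convex. Hence every feasible $p=p^\star+Q(\cdot-\xs)$ has $|Q|_{T_0}<r\eta_{T_0}$, and in particular $\norm{Q_1},\norm{Q_2}\le r$. It follows that
\[
 \norm{D^2p-K}\le2r,\qquad \norm{Dp(\hat x)-J}\le r+C\norm{\hat x-\xs}.
\]
The formulas \eqref{eq:id} are locally Lipschitz in $(\gs,J,K)$, which completes the proof.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For two laws, let $\hel=1-\int\sqrt{dP\,dP'}$. This quantity is jointly convex in the two laws.

\smallskip\noindent\textbf{Step I: One round.}
Let $g\ne0$ and $\chi=\norm{g'-g}/\norm g\le1/2$. We claim that the laws of the estimate at gradients $g$ and $g'$ satisfy
\begin{equation}\label{eq:hel}
 \hel\le
 \begin{cases}
 C\chi&\text{in case (i)},\\
 C\chi\log(e/\chi)&\text{in case (ii)},\\
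 C\chi^2\log(e/\chi)&\text{in case (iii)}.
 \end{cases}
\end{equation}

In cases (i) and (ii), condition on $w$. We must compare $\varrho^2s$ with $\varrho^2s'$, where $s=\inner wg$ and $s'=\inner w{g'}$. Put $X=|s'/s-1|$. Then $\Prob(X>\tau)\le C\chi/\tau$ for all $\tau>0$.

If $s'/s\le0$, then $X\ge1$. Otherwise let $\kappa=s'/s>0$. The affinity $1-\hel$ equals $(2\sqrt\kappa/(1+\kappa))^{d/2}$ for Gaussian directions, and $\min\{\kappa,1/\kappa\}^{d/4}$ for ball-uniform directions. The conditional value of $\hel$ is thus at most $C\min\{1,X^2\}$ and $C\min\{1,X\}$, respectively. Integrating the tail bound gives \eqref{eq:hel}.

In case (iii), let $\bar g=g/\norm g$. The estimate has the law of $\inner Zg Z/2$, where $Z=\rho\bar g+Z_\perp$, $\rho^2\sim\chi^2_2$, and $Z_\perp$ is an independent standard Gaussian vector in $\bar g^\perp$. The density of $Z$ is proportional to $\inner Z{\bar g}_+e^{-\norm Z^2/2}$. Hence $v=Z/\norm Z$ has density proportional to $s_+$ on the sphere, where now $s=\inner v{\bar g}$. Given $v$, the length of the estimate is $\inner vg/2$ times a $\chi^2_{d+1}$ variable.

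Replacing $g$ by $g'$ changes $s$ by at most $2\chi$. We split the sphere into three regions.
\begin{itemize}
\item On $\{s<-4\chi\}$ both densities vanish.
\item The region $\{|s|\le4\chi\}$ has mass at most $C\chi^2$ under both laws.
\item On $\{s>4\chi\}$, the squared difference of the root densities of $v$ is at most $C\chi^2/s$. The conditional value of $\hel$ for the length is at most $C\chi^2/s^2$, and it is weighted by a density of order $s$.
\end{itemize}
Integrating $\chi^2/s$ over the last region gives \eqref{eq:hel}.

\smallskip\noindent\textbf{Step II: Summing over rounds.}
Let $\hel_t$ be the value of $\hel$ between the conditional laws of round $t$ under $\Data$ and $\Data^\theta$, for small $\theta>0$. Only agent $i$ contributes to it. All expectations below are taken under $\Data$.

By Lemma~\ref{lem:orbit} and smoothness in $\theta$, there is $\delta_\circ>0$ such that, on $\{\norm{\delta_t}\le\delta_\circ\}$, the relative gradient difference satisfies $\chi_t\le C\theta\norm{\delta_t}^2\le1/2$. We combine \eqref{eq:hel} with Lemma~\ref{lem:mom}, using concavity of $x\log(e/x)$ in case (ii). These rounds contribute to $\E\sum_{t<T}\hel_t$ at most
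\[
 C\theta S_T,\qquad C\theta S_T\log\frac{e}{\theta\eta_T},\qquad C\sum\nolimits_t(\theta\eta_t)^{m}
\]
in cases (i), (ii) and (iii). Here $m$ is any number in $(1/\nu,2)$, so the last series converges.

The remaining rounds contribute $o(1)$ as $\theta\to0$, uniformly in $T$. To see this, note that when $\nabla f_i(x_t)\ne0$, the next state $x_{t+1}$ has a conditional density. By induction, $\nabla f_i(x_t)\ne0$ almost surely for all $t$. Hence $\hel_t\to0$ almost surely as $\theta\to0$. Dominated convergence applies, because $\hel_t\le1$ and $\sum_t\Prob(\norm{\delta_t}>\delta_\circ)<\infty$ by Lemma~\ref{lem:mom}.

Taking $\theta=c\theta_T$ with $c$ small, we obtain $\E\sum_{t<T}\hel_t\le1/128$ for all large $T$.

\smallskip\noindent\textbf{Step III: Testing.}
We use the standard stopping argument for Hellinger processes \cite{jacod}. Stop the trajectory just before the first round at which the running sum of $\hel_t$ exceeds $1/32$. This is a stopping rule, since $\hel_t$ is $\Filt_t$-measurable and depends only on the observed history.

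The square root of the stopped likelihood ratio, divided by the stopped product $\prod_t(1-\hel_t)$, is a martingale with mean one. That product is at least $31/32$. So the stopped laws have affinity at least $31/32$, and their total variation distance is at most $1/4$. By Markov's inequality, stopping occurs before $T$ with probability at most $1/4$ under $\Data$. The unstopped laws are therefore within total variation distance $1/2$.

By Lemma~\ref{lem:orbit}, the two datasets are at distance at least $2c'\theta_T$ for some $c'>0$. The events that an estimator is at distance less than $c'\theta_T$ from each of them are disjoint. Hence, under one of the two datasets, the corresponding event fails with probability at least $1/4$. In case (iii), $\theta$ does not depend on $T$, so the total variation bound passes to the infinite trajectory.

\end{document}
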